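# Sparse SVM and the Computational Limits of Data Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse support vector machine (SVM) expresses a classifier through few training samples, called support vectors. For data in the unit ball of $\mathbb R^n$ that are linearly separable with margin $\gamma$, elementary methods find a perfect classifier with at most $n$, or $O(\gamma^{-2})$, support vectors. We prove that in the worst case polynomial-time methods cannot do essentially better, even when a far sparser classifier exists.

Fix $\varepsilon>0$. Even if the maximum-margin classifier has an expansion in $n^\varepsilon$ samples, it is NP-hard to find any classifier with at most $n-1$ support vectors and training accuracy above $1/2+\varepsilon$. The same gap holds for the Gaussian kernel. These datasets have exponentially small margins. For the linear kernel and inverse-polynomial margins, we show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this accuracy cannot be reached in polynomial time with $\gamma^{-2+\varepsilon}$ support vectors, even if $\gamma^{-\varepsilon}$ suffice for the maximum-margin classifier. The bounds allow arbitrary real coefficients and an arbitrary bias. The proofs rest on a gluing theorem for sparse signed measures and do not use the PCP theorem.

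## 1 Introduction

Support vector machines [1] classify by a kernel expansion over the training data. Given samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$, and a kernel $K$, the classifier is

$$x\mapsto \operatorname{sgn}\Big(\sum_{i=1}^m\alpha_iy_iK(x_i,x)+b\Big).\tag{1}$$

The samples with $\alpha_i\ne0$ are the support vectors. Their number $\|\alpha\|_0$ determines the cost of storing and evaluating the expansion. On noisy data it typically grows linearly with $m$ [3].

To control this number, Zhou [2] added the constraint $\|\alpha\|_0\le s$ to a dual SVM problem. He proved that a Newton method terminates in one step near a stationary point, and proposed increasing $s$ until the training accuracy stops improving. The aim is to find a sparsity level that is sufficient for the data at hand. This raises a basic question: if very few support vectors are sufficient, how many does an efficient method need?

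### 1.1 Selective Literature Review

Two general guarantees are classical. Eliminating linear dependencies leaves at most as many support vectors as the dimension of the feature space [4]. The perceptron uses $O(\gamma^{-2})$ of them on data in the unit ball with margin $\gamma$ [5]. Cotter, Shalev-Shwartz and Srebro [6] obtained a bound of this form for nonseparable data and showed it to be tight. Their lower bound uses data that admit no sparser classifier, so it does not address our question.

Many methods try to adapt to the data. They include random reduced sets [7], $\ell_1$ penalties [8], greedy selection [9] and cardinality models [2], [10]. To our knowledge, none guarantees a number of support vectors polynomial in the smallest possible one.

On the negative side, finding the sparsest solution of a linear system is NP-hard [11]. Factors of the form $2^{\log^{1-\varepsilon}n}$ are ruled out for linear systems and sparse regression under quasi-polynomial hardness assumptions [12]–[14]. Every constant factor is hard for the sparsest vector in a real subspace [15]. Polynomial-factor NP-hardness for binary decoding and the closest vector problem was announced in [16], using power sums in characteristic two.

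Matching the perceptron bound requires more. The gap must be between a sparsity level and an arbitrarily large power of it. It must hold for real coefficients, and it must be numerically stable.

### 1.2 Methodology

For the linear kernel, the hard-margin SVM and its dual are

$$\min_{w,b}\ \tfrac12\|w\|^2\quad\text{s.t. }y_i(\langle w,x_i\rangle+b)\ge1,\ i\in[m],\tag{2}$$

$$\min_{\alpha\ge0}\ \tfrac12\Big\|\sum_i\alpha_iy_ix_i\Big\|^2-\sum_i\alpha_i\quad\text{s.t. }\sum_i\alpha_iy_i=0.\tag{3}$$

The margin of the dataset is $1/\|w\|$ at the optimum of (2).

Our hard datasets have the form $x_i=(y_i\gamma,u_i)$, so the first coordinate separates them. An expansion (1) can exploit this coordinate only if the vectors $u_i$ nearly cancel. We encode a Boolean formula in the $u_i$. If it is satisfiable, a very short sum cancels exactly. Otherwise, even much longer signed sums stay away from zero.

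The encoding starts from a signed measure on truth assignments and repeatedly replaces it by its images under short linear hash functions. The main step shows that sparse images which nearly agree with each other come from one sparse measure.

Several ingredients are borrowed. The hash functions are those of Guruswami, Umans and Vadhan [17], in the linear form used in [18]. Their $\ell_1$ isometry property is from [19]. The three-direction consistency test is modelled on tests for tensor codes [20], the recursion on proof composition [21], and the pruning step on iterative sparse recovery [22]. The rank-preserving projection is from [23].

### 1.3 Contributions

All results concern classifiers of the form (1), whose support vectors are training samples.

**C1) An exact threshold in the dimension.** On linearly separable data, $n$ support vectors are easy to attain. With $n-1$, it is NP-hard to exceed accuracy $1/2+\varepsilon$, even when $n^\varepsilon$ give accuracy one. The hardness also holds for the Gaussian kernel. See Theorem 2.2.

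**C2) The optimal exponent in the margin.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent in the perceptron bound $\gamma^{-2}$ cannot be lowered for the linear kernel, even when $\gamma^{-\varepsilon}$ support vectors suffice. More generally, we find the optimal exponent under any bound $O(\gamma^{-\theta})$, with rational $1\le\theta\le2$, on the value of a weighted 1-norm SVM. See Theorems 2.1 and 2.3.

**C3) A stable gap for sparse null vectors.** Both lower bounds follow from one deterministic construction, Theorem 3.1. Its stability constant is almost independent of the sparsity level that it excludes.

### 1.4 Preliminaries

Datasets have rational entries and contain both labels. We set $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ otherwise. A *formula of size $N$* is a 3-CNF formula with at most $N$ variables and at most $N$ clauses. We may always take $N$ to be large.

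| Notation | Description |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_1,\ \Vert\cdot\Vert_0$ | Euclidean norm, $\ell_1$ norm, number of nonzero entries |
| $\mathrm{ACC}$ | Fraction of the training samples that (1) classifies correctly |
| Gaussian kernel | $K(x,x')=\exp(-\Vert x-x'\Vert^2)$ |
| measure, atom | A real function on a finite set, and a point where it is nonzero |
| $\mu^+$ | The positive part of the measure $\mu$ |
| $f\mu$ | The image measure, $(f\mu)(y)=\sum_{f(x)=y}\mu(x)$ |
| $\Vert\mu\Vert_{(\tau)}$ | $\sum_x\min\{\lvert\mu(x)\rvert,\tau\}$, for $0<\tau\le\infty$ |
| $\mathbb E_t$ | The average over a uniformly chosen index $t$ |

The quantity $\|\cdot\|_{(\tau)}$ is subadditive and does not increase under images. It equals $\|\cdot\|_1$ when $\tau=\infty$. Logarithms are to base two.

### 1.5 Organization

Section 2 states the upper and lower bounds for the sparse SVM. Section 3 presents the hashing method behind the lower bounds. Section 4 concludes, and the appendix contains all proofs.

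## 2 Optimality

### 2.1 An Attainable Sparsity Level

For a linearly separable dataset, consider the following weighted 1-norm SVM:

$$B:=\min_{\alpha,b}\Big\{\sum_i|\alpha_i|\,\|x_i\|:\ y_j\Big(\sum_i\alpha_iy_i\langle x_i,x_j\rangle+b\Big)\ge1,\ j\in[m]\Big\}.\tag{4}$$

Our benchmark follows from standard estimates for greedy approximation [24], [25].

**Theorem 2.1.** *Let the data lie in the unit ball of $\mathbb R^n$ and have margin $\gamma>0$. Then $\gamma^{-1}\le B\le\gamma^{-2}$. For the linear kernel, a classifier with $\mathrm{ACC}=1$ and $\|\alpha\|_0\le\min\{n,3B\}$ can be found in polynomial time.*

### 2.2 The Dimension Threshold

The bound $n$ cannot be lowered even by one.

**Theorem 2.2.** *For every $\varepsilon\in(0,1/2)$, there is a deterministic polynomial-time map from formulas to linearly separable datasets in $\mathbb R^n$, where $n$ depends on the formula, with the following properties.*

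*a) If the formula is satisfiable, then (3) has an optimal solution $\alpha$ with $\|\alpha\|_0\le n^\varepsilon$. With a suitable bias, the same $\alpha$ gives $\mathrm{ACC}=1$ for the Gaussian kernel.*

*b) If it is unsatisfiable, then for both the linear and the Gaussian kernel, every $(\alpha,b)\in\mathbb R^{m+1}$ with $\|\alpha\|_0\le n-1$ has $\mathrm{ACC}\le1/2+\varepsilon$.*

*For either kernel, it is NP-hard to find a classifier with $\|\alpha\|_0\le n-1$ and $\mathrm{ACC}>1/2+\varepsilon$ on datasets satisfying the conclusion of a).*

**Remark 2.1.** In case a), add the constraint $\|\alpha\|_0\le s$ to (3), for any $s\ge n^\varepsilon$. Every global minimizer then yields the maximum-margin classifier. Yet, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can guarantee accuracy above $1/2+\varepsilon$ at any level $s<n$. This is so for every loss function, starting point and rule for tuning $s$, because b) covers all real $\alpha$. In particular, the local convergence theorem of [2] has no global counterpart with such a guarantee.

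### 2.3 The Margin Threshold

The datasets of Theorem 2.2 have exponentially small margins. The next result treats inverse-polynomial margins and matches the bound $3B$ over its whole range.

**Theorem 2.3.** *Fix rational numbers $\varepsilon\in(0,1/2)$ and $\theta\in[1,2]$, and use the linear kernel. A randomized polynomial-time algorithm maps each formula to a number $\gamma$ and a dataset with the following properties. The dataset lies in the unit ball, has margin at least $\gamma$, and has $m,n\le\gamma^{-O(1)}$.*

*a) If the formula is satisfiable, then the margin equals $\gamma$, $B\le2\gamma^{-\theta}$, and (3) has an optimal solution with $\|\alpha\|_0\le\gamma^{-\varepsilon}$.*

*b) If it is unsatisfiable, then with probability at least $2/3$, every $(\alpha,b)\in\mathbb R^{m+1}$ with $\|\alpha\|_0\le\gamma^{-\theta+\varepsilon}$ has $\mathrm{ACC}\le1/2+\varepsilon$.*

*The number $1/\gamma$ is polynomial in the size of the formula. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a classifier with $\|\alpha\|_0\le\gamma^{-\theta+\varepsilon}$ and $\mathrm{ACC}>1/2+\varepsilon$ on every dataset satisfying the conclusion of a).*

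The case $\theta=2$ shows that the perceptron has the optimal exponent.

## 3 Hashing Method

Both lower bounds come from the following result.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Given a formula of size $N$ and an integer $s\ge\max\{N,c_0\}$, one can compute deterministically, in time $s^{O(1)}$, a positive integer*

$$\kappa\le N^{c_0}\,2^{c_0(\log\log s)^2}$$

*and a matrix $A$ with entries in $\{0,\pm1\}$ and at most $\kappa$ nonzero entries per column, such that:*

*a) If the formula is satisfiable, then $Az=0$ for some $0/1$ vector $z$ with $1\le\|z\|_0\le\kappa$.*

*b) If it is unsatisfiable, then $\|Az\|_1\ge\|z\|_1/\kappa$ for every real $z$ with $\|z\|_0\le s$.*

For $s=N^C$ and large $N$, we have $\kappa\le N^{c_0+1}$, however large the constant $C$ is.

### 3.1 Networks of Measures

A *local update* of $\mathbb F_2^w$ is a map $x\mapsto x+c(x_I)$, where $I$ is a set of at most three coordinates and $c:\mathbb F_2^I\to\mathbb F_2^w$ is arbitrary. A *simple map* is a local update followed by a linear map.

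**Definition 3.1.** A *network* consists of nodes $i$, each with a label space $\mathbb F_2^{w_i}$, and constraints $(i,j,f,g)$. Here $f$ and $g$ are simple maps from the label spaces of $i$ and $j$ into a common space.

- The *size* is the number of nodes plus the number of constraints.
- The *width* is the largest dimension of any of these spaces.
- The network is *satisfiable* if there are labels $x_i$ with $f(x_i)=g(x_j)$ for every constraint.
- The *defect* of a family of measures $\mu_i$ on the label spaces is the maximum of $\|f\mu_i-g\mu_j\|_1$ over the constraints.
- For $M\ge1$, the network is *$(\sigma,M)$-sound* if every family with defect $\eta$ and at most $\sigma$ atoms per node satisfies $\max_i\|\mu_i\|_1\le M\eta$.

A formula gives a network with one node and label space $\mathbb F_2^N$. For each clause, let $f$ flip the first variable of the clause when the clause is violated, and do nothing otherwise. Impose the constraint with maps $f$ and the identity.

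A satisfying assignment satisfies this network. Conversely, $f\mu$ vanishes on the assignments that violate the clause, so these have $|\mu|$-mass at most the defect. An unsatisfiable formula therefore gives a network that is $(\sigma,N)$-sound for every $\sigma$. It remains to reduce the width to $O(\log s)$.

### 3.2 Gluing

**Definition 3.2.** A finite family of maps $(H_t)$ on a common domain is *$(S,\delta)$-lossless* if $\mathbb E_t|H_t(Y)|\ge(1-\delta)|Y|$ for every set $Y$ with $|Y|\le S$.

Let $E=\mathbb F_2^k$, and let $H_t:E\to G$ be linear maps. Let $\star$ denote either $\otimes$ or $\oplus$. Put

$$P_t=H_t\star I\star I,\qquad Q_u=I\star H_u\star I,\qquad R_v=I\star I\star H_v.$$

We use the same symbols when the other factors have already been hashed. With this convention, maps in different directions commute.

**Theorem 3.2.** *Let $k\ge2$ and $\dim G\le k$, and let $(H_t)$ be $(15\sigma,\,1/(6000k^4))$-lossless. Let $\mu^P_t$, $\mu^Q_u$, $\mu^R_v$ be measures on $G\star E\star E$, $E\star G\star E$, $E\star E\star G$, respectively, each with at most $\sigma$ atoms. Suppose that for all $t,u,v$,*

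$$\|Q_u\mu^P_t-P_t\mu^Q_u\|_1,\quad \|R_v\mu^P_t-P_t\mu^R_v\|_1,\quad \|R_v\mu^Q_u-Q_u\mu^R_v\|_1\ \le\ \eta.\tag{5}$$

*Then some measure $\mu$ on $E\star E\star E$ with at most $4\sigma$ atoms satisfies*

$$\operatorname{err}(\mu):=\max_{t,u,v}\big\{\|\mu^P_t-P_t\mu\|_1,\ \|\mu^Q_u-Q_u\mu\|_1,\ \|\mu^R_v-R_v\mu\|_1\big\}\le3000k^2\eta.$$

The bound contains no term for hash collisions. This allows later rounds to use much smaller hash families than earlier ones.

### 3.3 Complexity Analysis

> **Algorithm 1. Width reduction.**
>
> Set $L=\lceil2\log s\rceil$, $\ell=11L$ and $w=N$. Start with the network of the formula.
>
> **While** $w>7\ell$:
> 1. If $w\ge(4\ell)^6$, set $\star=\otimes$, $k=\lceil w^{1/3}\rceil$ and $w'=\ell k^2$. Otherwise set $\star=\oplus$, $k=\lceil w/3\rceil$ and $w'=2k+\ell$.
> 2. Break all constraints into local updates of $E\star E\star E$ (Lemma A.3).
> 3. Replace each node by its hashed images (Lemma A.4), and set $w=w'$.
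>
> **Return** the network.

A tensor round gives $w'\le w^{5/6}$, and a direct-sum round gives $w'\le5w/6$. There are $O(\log\log s)$ rounds. Each multiplies the size and the soundness constant by $(wL)^{O(1)}$. The product of the widths over the tensor rounds is at most $N^6$, and the remaining rounds have $w\le L^{O(1)}$. The final label spaces have $s^{O(1)}$ elements, so the constraints can be written out as a matrix.

## 4 Conclusion

For the linear kernel, the existence of a very sparse perfect classifier does not help a polynomial-time method in the worst case. Under the stated complexity assumptions, the dimension bound is exactly optimal and the perceptron bound has the optimal exponent. Guarantees of stronger data reduction must therefore use further properties of the data.

Our results do not cover expansions over synthetic vectors. For the Gaussian kernel we obtain an arbitrarily large polynomial gap, but not the optimal exponent in the margin. It also remains open whether the reduction in Theorem 2.3 can be made deterministic.

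## Appendix: Proofs of All Theorems

The proofs of Theorems 2.2 and 2.3 use Theorem 3.1, which is proved last and independently of them.

### Proof of Theorem 2.1

Every feasible point of (4) gives a vector $w=\sum_i\alpha_iy_ix_i$ with $\|w\|\ge1/\gamma$. Hence $B\ge1/\gamma$. An optimal solution of (3) has $\sum_i\alpha_i=\gamma^{-2}$, so $B\le\gamma^{-2}$.

Solve (4) with rational approximations of the weights $\|x_i\|$, obtaining a feasible $(w,b)$ of true cost $B'\le3B/2$. Starting from the empty set, select samples as follows. Let $r$ be the component of $w$ orthogonal to the selected samples, and put

$$c=\max_{x_j\ne0}|\langle r,x_j\rangle|/\|x_j\|.$$

If $c\ge1$, select a maximizer and repeat. Otherwise stop. At termination $|\langle r,x_j\rangle|<1$ for all $j$, so $(w-r,b)$ classifies every sample correctly. The selected samples are linearly independent, so there are at most $n$ of them.

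We have $\|r\|^2=\langle r,w\rangle\le B'c$. Each step thus lowers $\|r\|^2$ by at least $c^2\ge\max\{1,\|r\|^4/B'^2\}$. By induction, $\|r\|^2\le B'^2/(t+1)$ after $t$ steps. After $\lceil B'\rceil-1$ steps we have $\|r\|^2\le B'$, and at most $B'$ further steps are possible. The total is at most $2B'\le3B$. ∎

### Proof of Theorem 2.2

Apply Theorem 3.1 with $s=N^C$, where the integer $C$ is so large that $2\kappa\le s^\varepsilon$. Put $n=s+1$. Let $A$ have $m_0$ rows and $m_1$ columns, and set

$$T=2s(m_1+s),\qquad \tilde A=\operatorname{diag}(A,A,I_T),\qquad p=2m_0+T.$$

Label the columns of the first block $+1$ and those of the second block $-1$. Label the last $T$ columns alternately, and call them *tests*.

**Projection.** Let $\Pi$ be the $s\times p$ matrix with $\Pi_{ij}=\omega^{ij}$, where $\omega=p^ss!+1$. Let $u_i$ be the $i$th column of $\Pi\tilde A$. We claim that $\Pi W$ is nonsingular whenever $W$ consists of $s$ independent columns of $\tilde A$.

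By the Cauchy–Binet formula, $\det(\Pi W)=\sum_J\det\Pi_J\det W_J$, where $J=\{j_1<\dots<j_s\}$. As a polynomial in $\omega$, $\det\Pi_J$ is monic of degree $\sum_i ij_i$. The row basis of $W$ chosen greedily from the last row upwards dominates every other row basis coordinatewise. Thus exactly one nonzero term has the largest degree.

So $\det(\Pi W)$ is a nonzero integer polynomial in $\omega$, with coefficients of absolute value at most $p^ss!$. A positive integer root would divide its lowest nonzero coefficient. Our choice of $\omega$ is therefore not a root, which proves the claim.

The $j$th test has $u=(t_j,t_j^2,\dots,t_j^s)$, where $t_j=\omega^{2m_0+j}$. All numbers have polynomial length. By Cramer's rule, we can compute a rational $\zeta=2^{-s^{O(1)}}$ with two properties:

- $\|\sum_ia_iu_i\|_\infty\ge\zeta\|a\|_1$ whenever the vectors $u_i$ with $a_i\neq0$ are independent.
- Among any $2s+1$ of the $t_j$, a polynomial $F$ of degree at most $2s$ has a point where $|F|$ is at least $\zeta$ times its largest absolute coefficient.

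**The dataset.** Put $\gamma=\zeta/2$. Let $\Gamma$ bound the squared distances between the points $(y_i\gamma,u_i)$. Choose a power $\rho$ of $1/4$, of polynomial length, with $\rho\Gamma^2\le\gamma^2$. Set

$$x_i=\sqrt\rho\,(y_i\gamma,u_i)\in\mathbb R^n.$$

The first coordinate separates the data.

Given $(\alpha,b)$, write $a_i=\alpha_iy_i$ and $v=\sum_ia_iu_i$. The argument of $\operatorname{sgn}$ in (1) at $x_j$, divided by $\rho$, equals

$$b'+\langle v,u_j\rangle+\gamma^2y_j\sum_i\alpha_i\tag{6}$$

for the linear kernel. Since $|e^{-t}-1+t|\le t^2$ for $t\ge0$, for the Gaussian kernel it equals

$$b'+2\langle v,u_j\rangle-\Big(\sum_ia_i\Big)\|u_j\|^2+2\gamma^2y_j\sum_i\alpha_i+e_j,\qquad |e_j|\le\gamma^2\|a\|_1.\tag{7}$$

In each case $b'$ is independent of $j$, and it takes any prescribed value for a suitable $b$.

**a)** Let $\alpha$ be a positive multiple of $(z,z,0)$, with $z$ from Theorem 3.1 a). Then $v=0$ and $\sum_i\alpha_iy_i=0$. For a suitable multiple,

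$$w:=\sum_i\alpha_iy_ix_i=\big(1/(\gamma\sqrt\rho),0,\dots,0\big).$$

The pair $(w,0)$ makes every constraint of (2) tight. The KKT conditions show that $\alpha$ solves (3), and $\|\alpha\|_0\le2\kappa\le n^\varepsilon$. With $b'=0$, expression (7) has the sign of $y_j$ for every $j$.

**b)** For $\alpha=0$ the classifier is constant and $\mathrm{ACC}=1/2$. Let $1\le\|\alpha\|_0\le s$. By Theorem 3.1 b), any $s$ columns of $\tilde A$ are independent. Hence so are the $u_i$ on the support of $\alpha$, and $\|v\|_\infty\ge\zeta\|a\|_1$.

On the tests, (6) and (7) are within $3\gamma^2\|a\|_1<\zeta^2\|a\|_1$ of $F(t_j)$, for a polynomial $F$ of degree at most $2s$. This polynomial has a coefficient of absolute value at least $\|v\|_\infty$. For (6) this is clear. For (7), use the coefficient of $t^{2s}$ if $|\sum_ia_i|\ge\|v\|_\infty$. Otherwise use the coefficient of $t^i$ for an index $i$ with $|v_i|=\|v\|_\infty$.

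Thus, on all but at most $2s$ tests, $F(t_j)\ne0$ and the prediction is $\operatorname{sgn}F(t_j)$. Group the tests into $T/2$ consecutive pairs. The polynomial changes sign within at most $2s$ pairs. So at least $T/2-4s$ pairs receive equal predictions despite having opposite labels. For large $N$,

$$\mathrm{ACC}\le\frac12+\frac{2m_1+4s}{T}\le\frac12+\frac2s\le\frac12+\varepsilon.$$

This argument used unsatisfiability only to obtain the independence of the $u_i$ on the support. A classifier with $\|\alpha\|_0\le s$ and higher accuracy therefore exhibits at most $s$ dependent vectors $u_i$. Their dependence can be checked in polynomial time and certifies satisfiability. This proves the last assertion. ∎

### Proof of Theorem 2.3

Choose an integer $C\ge5(c_0+1)/\varepsilon$ such that $C\varepsilon$ and $C\theta$ are integers. Put

$$\gamma=N^{-C},\qquad s=\gamma^{-\theta+\varepsilon},\qquad\lambda=\gamma^{2-\theta}.$$

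Theorem 3.1 gives a matrix $A$ with $m_1$ columns and $\kappa\le\gamma^{-\varepsilon/5}$. Set

$$T=s(m_1+s),\qquad m=2m_1+T,\qquad\tilde A=\operatorname{diag}\big(\tfrac\lambda\kappa A,\tfrac\lambda\kappa A,I_T\big).$$

Label the first two blocks $+1$ and $-1$. Give the last $T$ columns, again called tests, independent uniform labels.

Let $d$ be the least power of $4$ that is at least $C_1s\log m$, for a large absolute constant $C_1$. Divide $[-1,1]$ into $d$ equal intervals. Let $\Pi$ have $d$ rows, with independent entries uniform on the midpoints of these intervals. Define

$$u_i=\frac{\Pi\tilde A_i}{2\sqrt d},\qquad x_i=(y_i\gamma,u_i),$$

where $\tilde A_i$ is the $i$th column. Since $\|\tilde A_i\|_1\le1$, we have $\|u_i\|\le1/2$. So the data lie in the unit ball and have margin at least $\gamma$.

**a)** Take $\alpha=(z,z,0)/(2\gamma^2\|z\|_1)$. As in the preceding proof, $\alpha$ solves (3) and the margin is $\gamma$. Also $\|\alpha\|_0\le2\kappa\le\gamma^{-\varepsilon}$. On the first two blocks $\|u_i\|\le\lambda/2$, so

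$$B\le(\gamma+\lambda/2)\gamma^{-2}\le2\gamma^{-\theta}.$$

**b)** We use two events, each of probability $1-o(1)$.

First, the entries of $\Pi$ are centred, bounded by one and have variance at least $1/4$. Fix a subspace of dimension at most $s$. By the singular value bound for sub-Gaussian matrices [27, Theorem 4.6.1], $\|\Pi z\|\ge\sqrt d\,\|z\|/4$ on this subspace with probability at least $1-2e^{-cd}$, for an absolute $c>0$. By a union bound, this holds for all $z=\tilde Aa$ with $\|a\|_0\le s$.

Second, let $g_j$ be the column of $\Pi$ belonging to test $j$. The vectors $(y_jg_j,y_j)$ are independent and identically distributed in $\mathbb R^{d+1}$. Halfspaces in that space have VC dimension $d+2=o(T)$. By [27, Theorem 8.3.23], the empirical frequencies of all halfspaces are uniformly within $o(1)$ of their probabilities. In particular, the test labels are nearly balanced, which handles $\alpha=0$.

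Now let $1\le\|\alpha\|_0\le s$, $a_i=\alpha_iy_i$ and $v=\sum_ia_iu_i$. The vector $\tilde Aa$ has at most $\kappa s$ nonzero entries, and $\|\tilde Aa\|_1\ge\lambda\|a\|_1/\kappa^2$. Therefore

$$\|v\|\ge\frac{\|\tilde Aa\|}{8}\ge\frac{\lambda\|a\|_1}{8\kappa^{5/2}\sqrt s}.$$

The score of test $j$ is $b+\langle v,g_j\rangle/(2\sqrt d)+\gamma^2y_j\sum_i\alpha_i$. Put $\hat v=v/\|v\|$ and $b'=2\sqrt d\,b/\|v\|$. If the test is classified correctly, then

$$y_j(b'+\langle\hat v,g_j\rangle)\ge-\xi,\qquad \xi:=16\kappa^{5/2}\sqrt{sd}\,\gamma^\theta=O\big(\gamma^{\varepsilon/2}\sqrt{\log s}\big)=o(1).\tag{8}$$

We bound the probability of (8) for fixed $\hat v$ and $b'$. Couple $g_j$ with a uniform point $\tilde g$ of $[-1,1]^d$ so that $\|g_j-\tilde g\|\le d^{-1/2}$. The variable $\langle\hat v,\tilde g\rangle$ is log-concave with variance $1/3$, so its density is at most $\sqrt3$ [28, Lemma 5.5]. Since $y_j$ is an independent sign, the probability of (8) is at most

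$$\tfrac12+\tfrac12\Pr\big(|b'+\langle\hat v,g_j\rangle|\le\xi\big)\le\tfrac12+\sqrt3\,(\xi+d^{-1/2}).$$

Condition (8) defines a halfspace. On the second event, it therefore holds for at most $(1/2+o(1))T$ tests, simultaneously for all $\hat v$ and $b'$. Since $T/m\to1$, part b) follows.

The last assertion follows because sparsity and accuracy can be checked in polynomial time. ∎

### A Lemma for Theorem 3.2

**Lemma A.1.** *Let $(H_t)$ be $(S,\delta)$-lossless, and let $\nu\ge0$ and $\mu$ be measures with at most $S$ atoms.*

*a) There are sets $Y_t\subseteq\operatorname{supp}\nu$ such that $H_t$ maps $Y_t$ bijectively onto $H_t(\operatorname{supp}\nu)$ and $\mathbb E_t\nu(Y_t^c)\le\delta\|\nu\|_1$.*

*b) $\mathbb E_t\|H_t\mu\|_{(\tau)}\ge(1-2\delta)\|\mu\|_{(\tau)}$ for $0<\tau\le\infty$.*

*c) $\mathbb E_t\|H_t(\mu^+)-(H_t\mu)^+\|_1\le\delta\|\mu\|_1$.*

*d) Suppose the $H_t$ are linear, and let $I$ be the identity on a space of dimension $j\ge1$. Then $(H_t\oplus I)$ is $(S,\delta)$-lossless and $(H_t\otimes I)$ is $(S,j\delta)$-lossless.*

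**Proof.** a) Order the atoms by decreasing weight, and let $Y_t$ consist of the first atom in each fibre of $H_t$. Every level set $Z=\{\nu>\tau\}$ with $\tau>0$ is an initial segment of this order. Hence $|Z\setminus Y_t|=|Z|-|H_t(Z)|$, whose average is at most $\delta|Z|$. Integrate over $\tau$.

b) Apply a) to $\nu=\min\{|\mu|,\tau\}$, and split $\mu$ over $Y_t$ and its complement. Subadditivity gives $\|H_t\mu\|_{(\tau)}\ge\nu(Y_t)-\nu(Y_t^c)$.

c) The measure $H_t(\mu^+)-(H_t\mu)^+$ is nonnegative and has mass $(\|\mu\|_1-\|H_t\mu\|_1)/2$. Apply b).

d) View a tensor as a matrix with $j$ columns, each of which is hashed by $H_t$. Given a set $Z$ of at most $S$ tensors, apply a) to each column marginal of the counting measure on $Z$. On average, at most $j\delta|Z|$ tensors have some column outside the corresponding set $Y_t$. The map $H_t\otimes I$ is injective on the others. The direct sum is handled in the same way, with one marginal. ∎

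### Proof of Theorem 3.2

Put $\delta=1/(6000k^2)$. By Lemma A.1 d), each of the families $(P_t)$, $(Q_u)$, $(R_v)$ is $(15\sigma,\delta)$-lossless on every space where it acts.

**Claim.** *Suppose that the measures in (5) have at most $5\sigma$ atoms and $\ell_1$ norm at most $M$. Then some $\mu'$ with at most $10\sigma$ atoms has $\operatorname{err}(\mu')\le300k^2\eta+M/10$.*

Set $\Delta=\eta+2\delta M$. Let $p_t,q_u,r_v$ be the positive parts of $\mu^P_t,\mu^Q_u,\mu^R_v$. By (5) and Lemma A.1 c),

$$\mathbb E\|Q_up_t-P_tq_u\|_1,\quad\mathbb E\|R_vp_t-P_tr_v\|_1,\quad\mathbb E\|R_vq_u-Q_ur_v\|_1\ \le\ \Delta.\tag{9}$$

Expectations without subscripts are over all indices, chosen independently.

**Step 1: matching the atoms.** Apply Lemma A.1 a) to $q_u$ and the family $(P_t)$. Let $\beta_{tu}$ send each point of $P_t(\operatorname{supp}q_u)$ to its preimage in $Y_t$, and define it arbitrarily elsewhere. Put $\varphi_u=\beta_{tu}\circ Q_u$. In the same way, define $\psi_v$ using $r_v$ and $R_v$. Both maps depend on $t$.

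We have $\mathbb E\|\beta_{tu}P_tq_u-q_u\|_1\le2\delta M\le\Delta$. Together with (9), this gives

$$\mathbb E\|\varphi_up_t-q_u\|_1\le2\Delta,\qquad\mathbb E\|\psi_vp_t-r_v\|_1\le2\Delta.\tag{10}$$

Moreover, $P_t\varphi_u(x)=Q_ux$ whenever $Q_ux$ is an atom of $P_tq_u$. By (9), each of the identities

$$P_t\varphi_u(x)=Q_ux,\qquad P_t\psi_v(x)=R_vx\tag{11}$$

fails on a set of average $p_t$-mass at most $\Delta$.

**Step 2: the matched atoms agree.** Apply Lemma A.1 a) to $R_vq_u$, which does not depend on $t$. We obtain sets $Y=Y_{tuv}$ on which $P_t$ is injective, with $\mathbb E(R_vq_u)(Y^c)\le\delta M$. By (9) and (10),

$$\mathbb E\,p_t\{x:R_v\varphi_u(x)\notin Y\}\le\delta M+2\Delta,$$

$$\mathbb E\,p_t\{x:Q_u\psi_v(x)\notin Y\}\le\delta M+3\Delta.$$

If (11) holds, then $P_t$ maps both $R_v\varphi_u(x)$ and $Q_u\psi_v(x)$ to $Q_uR_vx$. If both points also lie in $Y$, they are equal. Hence

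$$\mathbb E\,p_t\{x:R_v\varphi_u(x)\ne Q_u\psi_v(x)\}\le7\Delta+2\delta M\le8\Delta.\tag{12}$$

**Step 3: assembling a point.** Draw independent indices $u_1,\dots,u_k,v_1,\dots,v_k$. Let $U=(H_{u_i})_i$ and $V=(H_{v_j})_j$ be the stacked maps from $E$ to $G^k$. Losslessness on $\{0,e\}$ gives $\Pr_t(H_te=0)\le2\delta$ for $e\neq0$. So each of $U$ and $V$ fails to be injective with probability at most $(4\delta)^k\le\delta$.

Suppose that both are injective and that

$$R_{v_j}\varphi_{u_i}(x)=Q_{u_i}\psi_{v_j}(x)\quad\text{for all }i,j.\tag{13}$$

Then there is $\Phi(x)\in E\star E\star E$ with $R_{v_j}\Phi(x)=\psi_{v_j}(x)$ for all $j$:

- If $\star=\otimes$, stack the $\varphi_{u_i}(x)$ into a tensor $\bar\varphi$ and the $\psi_{v_j}(x)$ into a tensor $\bar\psi$. Then (13) reads $(I\otimes I\otimes V)\bar\varphi=(I\otimes U\otimes I)\bar\psi$. Take $\Phi(x)=(I\otimes U^-\otimes I)\bar\varphi$, where $U^-$ is a left inverse of $U$.
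- If $\star=\oplus$, then (13) and the injectivity of $U$ show that all $\psi_{v_j}(x)$ have the same first two components. Take these two components, together with the third component of $\varphi_{u_1}(x)$.

In all other cases put $\Phi(x)=0$.

Suppose in addition that a further index $u$ satisfies $R_{v_j}\varphi_u(x)=Q_u\psi_{v_j}(x)$ for all $j$. Then $R_{v_j}\varphi_u(x)=R_{v_j}Q_u\Phi(x)$ for all $j$. The injectivity of $V$ gives $\varphi_u(x)=Q_u\Phi(x)$. By (12) and a union bound,

$$\mathbb E\,p_t\{x:\varphi_u(x)\ne Q_u\Phi(x)\}\le2\delta M+8(k^2+k)\Delta\le17k^2\Delta.$$

Combining this with (10), we can fix $t$ and the $2k$ indices so that $\mathbb E_u\|Q_u\Phi p_t-q_u\|_1\le36k^2\Delta$. The measure $\Phi p_t$ has at most $5\sigma$ atoms.

Repeat Steps 1–3 for the negative parts and subtract. This gives $\mu'$ with at most $10\sigma$ atoms and

$$\mathbb E_u\|Q_u\mu'-\mu^Q_u\|_1\le72k^2\Delta.$$

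**Step 4: from the average to every index.** For each $t$, the measure $\mu^P_t-P_t\mu'$ has at most $15\sigma$ atoms. Lemma A.1 b) and (5) give

$$\|\mu^P_t-P_t\mu'\|_1\le2\,\mathbb E_u\|Q_u\mu^P_t-P_tQ_u\mu'\|_1\le2(\eta+72k^2\Delta)\le146k^2\Delta.$$

The same bound holds for each $\mu^R_v-R_v\mu'$. Hashing by $(P_t)$ instead, we then obtain for each $u$

$$\|\mu^Q_u-Q_u\mu'\|_1\le2(\eta+146k^2\Delta)\le300k^2\Delta.$$

Since $300k^2\Delta=300k^2\eta+M/10$, the claim follows.

**Step 5: removing the term $M/10$.** Return to the measures in the theorem. Let $\mu$ minimize $\operatorname{err}$ among measures with at most $4\sigma$ atoms. A minimizer exists because this set is closed and, by Lemma A.1 b), the sublevel sets of $\operatorname{err}$ in it are bounded. Assume that $M:=\operatorname{err}(\mu)>0$.

Subtract the images of $\mu$ from the given measures. The differences satisfy (5), have at most $5\sigma$ atoms and have norm at most $M$. Apply the claim to them and add $\mu$ back. We obtain $\mu''$ with at most $14\sigma$ atoms and

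$$\operatorname{err}(\mu'')\le e:=300k^2\eta+M/10.$$

Put $\tau=e/\sigma$. Each $\mu_t^P$ has at most $\sigma$ atoms, so Lemma A.1 b) yields

$$\|\mu''\|_{(\tau)}\le2\,\mathbb E_t\|P_t\mu''\|_{(\tau)}\le2(\sigma\tau+e)=4\sigma\tau=4e.$$

Thus at most $4\sigma$ atoms of $\mu''$ have absolute weight at least $\tau$, and the others have total absolute weight at most $4e$. Deleting the others leaves a measure with at most $4\sigma$ atoms and error at most $5e$. By minimality, $M\le1500k^2\eta+M/2$, and the theorem follows. ∎

### Three Lemmas for Theorem 3.1

Throughout, $s$ exceeds an absolute constant, $L=\lceil2\log s\rceil$ and $\ell=11L$.

**Lemma A.2.** *For $2\le k\le s$, one can construct in time $(kL)^{O(1)}$ a family of $(kL)^{O(1)}$ linear maps $H_t:\mathbb F_2^k\to\mathbb F_2^{10L}$ that is $(s^2,\,1/(6000k^4))$-lossless.*

**Proof.** We use [17, Theorem 3.3]. Let $Z$ be an irreducible polynomial of degree $k$ over $\mathbb F_D$, and let $h,r$ be positive integers. For a polynomial $f$ of degree less than $k$ and $t\in\mathbb F_D$, put

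$$H_t(f)=\big((f^{h^i}\bmod Z)(t)\big)_{0\le i<r}.$$

The theorem states that $\sum_t|H_t(Y)|\ge\big(D-(k-1)(h-1)r\big)|Y|$ whenever $|Y|\le h^r$.

Let $h$ be the least power of two that is at least $6000k^5L$. Take $D=h^2$ and $r=\lceil L/\log h\rceil$. Then $h^r\ge s^2$, and the relative loss is at most $kL/h\le1/(6000k^4)$.

Since $h$ is a power of two, the maps are linear over $\mathbb F_2$. Restrict them to polynomials with coefficients in $\mathbb F_2$. The output has $2r\log h\le2L+2\log h\le10L$ bits, and we pad it with zeros. The field and $Z$ can be constructed in deterministic polynomial time [26]. ∎

Call a network *local* if all nodes have the same label space and the following holds. Each node $i$ has a set $I_i$ of at most three coordinates, and every constraint has the form $(i,j,f,\mathrm{id})$ with $f(x)=x+c(x_{I_i})$.

**Lemma A.3.** *A network of width at most $W$ can be transformed in polynomial time into a local network on $\mathbb F_2^W$, whose size is larger by a factor $O(W^2)$. If the original is satisfiable, so is the new network. If the original is $(\sigma,M)$-sound, the new network is $(\sigma,O(W^2M))$-sound.*

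**Proof.** Regard every space as a coordinate subspace of $\mathbb F_2^W$. Let $\pi_i$ be the coordinate projection onto the old label space of node $i$. Replace each constraint $(i,j,f,g)$ by $(i,j,f\pi_i,g\pi_j)$, and add the constraints $(i,i,\pi_i,\mathrm{id})$.

By Gaussian elimination, every linear map of $\mathbb F_2^W$ is a product of $O(W^2)$ maps $x\mapsto x+x_ae_b$. Here $a=b$ is allowed and erases a coordinate. Hence every map in a constraint is a composition of $O(W^2)$ local updates.

Replace the two sides of each constraint by two paths of new nodes, with one update per step, that end in a common node. Start each path with an identity step, so that $I_i=\emptyset$ for the old nodes. The result is local, and satisfying labels extend along the paths.

Let $J=O(W^2)$ bound the path lengths. Consider a family on the new network with defect $\eta$ and at most $\sigma$ atoms per node. The measures $\pi_i\mu_i$ have defect at most $2J\eta$ in the old network, so their norms are at most $2JM\eta$. The added constraints give $\|\mu_i-\pi_i\mu_i\|_1\le2J\eta$. Along a path, the norm grows by at most $J\eta$. Thus all norms are at most $(2M+3)J\eta$. ∎

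**Lemma A.4.** *Let $\ell\le k\le s$, $E=\mathbb F_2^k$ and $15\sigma\le s^2$. A local network on $E\star E\star E$ can be transformed into a network of width at most $\ell k^2$ if $\star=\otimes$, and at most $2k+\ell$ if $\star=\oplus$. The size grows by a factor $(kL)^{O(1)}$, and the time is polynomial in $k$, $L$ and the size. If the original is satisfiable, so is the new network. If the original is $(4\sigma,M)$-sound, the new network is $(\sigma,O(k^2M))$-sound.*

**Proof.** Take $(H_t)$ from Lemma A.2, with its maps $P_t,Q_u,R_v$. For each node $i$, append at most three input coordinates to the output of $H_t$, and denote the resulting maps by $P^i_t,Q^i_u,R^i_v$. Choose the appended coordinates so that the bits $x_{I_i}$ appear as coordinates of $P^i_tx$:

- For $\otimes$, append the first index of each position in $I_i$.
- For $\oplus$, append the positions of $I_i$ that lie in the first summand.

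The enlarged family is still lossless, and its output has at most $\ell\le k$ bits. Deleting the appended part is a linear map $\Lambda^i$ with $\Lambda^iP^i_t=P_t$.

Replace node $i$ by one node for each of the maps $P^i_t,Q^i_u,R^i_v$, with the codomain of that map as its label space. Impose the linear consistency constraints that appear in (5).

Now take an old constraint $(i,j,f,\mathrm{id})$ with $f(x)=x+c(x_{I_i})$. For each $t$, define the simple map

$$f_t(a)=\Lambda^i\big(a+P^i_t\,c(a_{I'})\big),$$

where $I'$ lists the coordinates that hold the copies of $x_{I_i}$. Then $f_t\circ P^i_t=P_t\circ f$. Impose the constraint with maps $f_t$ and $\Lambda^j$ between the nodes of $P^i_t$ and $P^j_t$.

The size and width are as stated. The images of satisfying labels satisfy all new constraints.

Consider a family on the new network with defect $\eta$ and at most $\sigma$ atoms per node. Put $J=3000k^2$. For each old node $i$, Theorem 3.2 gives a measure $\mu_i$ with at most $4\sigma$ atoms whose images are all within $J\eta$ of the given measures. For each old constraint and each $t$,

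$$\|P_t(f\mu_i-\mu_j)\|_1=\|f_tP^i_t\mu_i-\Lambda^jP^j_t\mu_j\|_1\le(2J+1)\eta.$$

The measure $f\mu_i-\mu_j$ has at most $8\sigma$ atoms. By Lemma A.1 b), the family $(\mu_i)$ therefore has defect at most $6J\eta$. Soundness gives $\|\mu_i\|_1\le6JM\eta$. So every given measure has norm at most $7JM\eta$. ∎

### Proof of Theorem 3.1

Run Algorithm 1. In each round, apply Lemma A.3 with $W=k^3$ or $W=3k$, so that $w\le W\le8w$, and then apply Lemma A.4. The condition $\ell\le k\le s$ holds in both kinds of round.

In a tensor round, $w'\le4\ell w^{2/3}\le w^{5/6}$. There are $O(\log\log N)$ such rounds, and the product of their widths is at most $N^{\sum_j(5/6)^j}=N^6$.

In a direct-sum round, $w'\le2w/3+2+\ell\le5w/6$. These rounds have $w<(4\ell)^6$, so there are $O(\log L)$ of them.

The total number of rounds is therefore $r=O(\log\log s)$, and $15\cdot4^rs\le s^2$ for large $s$. If the formula is unsatisfiable, the initial network is $(4^rs,N)$-sound. Each round divides the sparsity parameter by four and multiplies the size and the soundness constant by at most $(wL)^{O(1)}$.

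Hence we can compute an integer

$$2\le M\le N^{O(1)}\,2^{O((\log\log s)^2)}$$

such that the final network has size at most $M$ and width at most $7\ell=O(\log s)$. It is satisfiable if the formula is, and $(s,M)$-sound otherwise.

Let $A$ be the matrix of the linear map $(\mu_i)_i\mapsto(f\mu_i-g\mu_j)_{(i,j,f,g)}$. It can be written down in time $s^{O(1)}$. Its entries lie in $\{0,\pm1\}$, and each column has at most $2M$ nonzero entries. Put $\kappa=M^2$.

If the formula is satisfiable, unit point masses at satisfying labels form the vector $z$ required in a). Otherwise, any $z=(\mu_i)_i$ with $\|z\|_0\le s$ has defect at most $\|Az\|_1$. Thus

$$\|z\|_1\le M\max_i\|\mu_i\|_1\le M^2\|Az\|_1,$$

which proves b). ∎
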